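\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,xspace}
\usepackage[noend,linesnumbered,ruled]{algorithm2e}

\newcommand{\EPS}{\bm{\varepsilon}}
\newcommand{\RP}{\mathcal{RP}}
\newcommand{\rd}{\lesssim_{\mathcal{R}}}
\newcommand{\erd}{\lesssim_{\mathcal{R}}^{\EPS}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\sstart}{s_{\text{start}}}
\newcommand{\sgoal}{s_{\text{goal}}}
\newcommand{\Geq}{G_{\rm cl}^{=}}
\newcommand{\Glt}{G_{\rm cl}^{<}}
\newcommand{\open}{\ensuremath{\textsc{Open}}\xspace}
\newcommand{\sols}{\ensuremath{\mathit{solutions}}\xspace}
\newcommand{\apexAlg}{\textsf{A*pex}\xspace}
\newcommand{\rapexAlg}{\textsf{RA*pex}\xspace}

\begin{document}
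\title{A Short Correctness Proof for Approximate Multi-Objective Search Under Rulebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Search Under Rulebooks}
\institute{}
\maketitle

\begin{abstract}
A rulebook ranks the objectives of a planning problem while allowing some of them to be tied or incomparable. The algorithm \rapexAlg of Muhammetkulyyev, Salzman and Wongpiromsarn searches a graph under such a ranking. Its guarantee is that, upon termination, every solution is $\EPS$-rule-dominated by a returned one. We give a short, self-contained proof of this guarantee in its original setting of additive non-negative costs and a consistent heuristic. We treat approximate dominance as exact dominance against a rescaled vector, and replace the induction over prefixes and its cases by one extremal argument. The proof also avoids an invariant that the original analysis relies on and that can fail. It covers the baseline algorithm with any extraction order, and the variant with dimensionality reduction when its closed sets are repartitioned only on extraction. A four-state example shows that the guarantee is false if newly generated nodes also trigger the repartitioning, as they do in the printed pseudocode.

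\keywords{Multi-objective search \and Rulebooks \and Approximation.}
\end{abstract}

\section{Introduction}
A robot choosing a route has to weigh several criteria, and they seldom count equally. Avoiding a collision outranks saving time, whereas time and energy may have no agreed order. The \emph{rulebooks} of Censi et al.~\cite{censi} express such preferences by a preorder on the objectives. The resulting comparison of paths has Pareto dominance and lexicographic order as special cases.

Since there can be exponentially many optimal trade-offs, multi-objective search (MOS) often settles for a set of paths that covers all others up to a tolerance~\cite{goldin,apex}. The algorithm \apexAlg~\cite{apex} finds such a set by summarizing a group of paths with one lower bound and one representative. Muhammetkulyyev, Salzman and Wongpiromsarn~\cite{msw} carried this design over to rulebooks. They defined $\EPS$-rule-dominance, introduced the algorithm \rapexAlg, and adapted dimensionality reduction~\cite{pulido} to it. Their main theorem says that, when \rapexAlg terminates, each solution is $\EPS$-rule-dominated by a returned solution.

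The proof in~\cite{msw}, the only one we know of, follows the analysis of \apexAlg and takes six lemmas. One of them establishes a ``one-sided transitivity'' of approximate dominance by building alternating chains of rules in two cases. Another is an induction over the prefixes of a solution, with two alternatives in its hypothesis and three subcases in its step. The theorem then treats the two alternatives separately.

This paper gives a shorter proof under the same assumptions, namely additive non-negative costs and a consistent heuristic. Two observations account for the saving. First, $\EPS$-rule-dominance is ordinary rule-dominance with the right-hand side rescaled, so it needs no theory of its own. Second, we compare the stored solutions with the cost of one fixed solution $y$, and not with their own lower bounds or with the prefixes of $y$. A stored solution that is good for $y$ is only ever replaced by another one. If none ever appeared, the search would have no furthest point along $y$, which is absurd.

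We also settle two points in the original analysis. That analysis assumes that stored solutions stay within tolerance of their own lower bounds. This can fail (Example~\ref{ex:bounded}), and our proof does not need it. In addition, the text and the pseudocode of~\cite{msw} differ on when dimensionality reduction repartitions its closed sets. We prove the theorem for the version in the text, which does so on extraction, and show that it is false for the pseudocode read literally (Example~\ref{ex:transfer}).

Several ingredients are classical. Transitivity of rule-dominance is due to Censi et al.~\cite[Prop.~7]{censi}. The same order is known in algebra as a Hahn product or lexicographic cone~\cite{chh,wortel}, and our proof of transitivity is the usual maximal-element argument from that setting. Relaxing a cone order by rescaling is also an established device~\cite{herzel}. Looking at the furthest point reached along a fixed path goes back to the analysis of \textsf{A$^*$}~\cite{hart}, and comparing lower bounds with prefix costs comes from~\cite{apex,msw}. No result of these papers is assumed below.

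\section{Preliminaries}
We keep the terminology of~\cite{msw}, in which vertices are \emph{states} and paths are \emph{realizations}. For $\bu,\bv\in\mathbb{R}^N$, we write $\bu\preceq\bv$ if $u_i\le v_i$ for all $i$, and $\min\{\bu,\bv\}$ for the component-wise minimum.

\subsection{Multi-Objective Search (MOS)}
Let $G=(S,E)$ be a finite directed graph with distinguished states $\sstart$ and $\sgoal$. Each edge $e$ has a cost $\bc(e)\in\mathbb{R}_{\ge0}^N$. The cost $\bc(x)$ of a realization $x$ is the sum of the costs of its edges, and $s(x)$ is its last state. A \emph{solution} is a realization from $\sstart$ to $\sgoal$; it may repeat states.

Throughout, $\bh:S\to\mathbb{R}_{\ge0}^N$ is a \emph{consistent} heuristic in the usual sense: $\bh(\sgoal)=\mathbf{0}$, and $\bh(s)\preceq\bc(e)+\bh(s')$ for each edge $e=(s,s')$. We put $\bff(x):=\bc(x)+\bh(s(x))$. Summing the consistency inequalities gives $\bff(x)\preceq\bc(y)$ whenever $x$ is a prefix of a solution $y$.

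\subsection{Rulebooks}
A \emph{rulebook} $\mathcal{R}$ is a preorder on a set of rules $R=\{r_1,\ldots,r_N\}$, where $r_i(x)=c_i(x)$ is the $i$-th cost of $x$. We write $r_i>r_j$, and say that $r_i$ is \emph{above} $r_j$, if $r_i$ has strictly higher priority. This relation is transitive and irreflexive.

\begin{definition}[\cite{censi}]\label{def:rd}
For $\bu,\bv\in\mathbb{R}^N$, we write $\bu\rd\bv$ if each $j$ with $u_j>v_j$ is \emph{compensated} by some $i$ with $r_i>r_j$ and $u_i<v_i$.
\end{definition}

\section{Problem Formulation}
Fix a tolerance $\EPS\in\mathbb{R}_{\ge0}^N$.

\begin{definition}[\cite{msw}]\label{def:erd}
We write $\bu\erd\bv$ if for each $j$ with $u_j>(1+\varepsilon_j)v_j$ there is an $i$ with $r_i>r_j$ and $u_i<(1+\varepsilon_i)v_i$. A realization $x$ \emph{$\EPS$-rule-dominates} $y$, written $x\erd y$, if $\bc(x)\erd\bc(y)$.
\end{definition}

\begin{problem}\label{prob}
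Find a set of solutions that contains, for every solution $y$, some $x$ with $x\erd y$.
\end{problem}

Such a set covers in particular the rulebook-optimal solutions, so it also solves Problem~1 of~\cite{msw}.

\section{Rulebook-\apexAlg (\rapexAlg)}
This section restates the algorithm of~\cite{msw}. We begin with the baseline and then describe the changes made for dimensionality reduction.

\subsection{Baseline \rapexAlg}
A search node is a \emph{pair} $\RP=\langle\br,x\rangle$ made of an \emph{apex} $\br\in\mathbb{R}_{\ge0}^N$ and a \emph{representative} realization $x$. Its state is $s(\RP):=s(x)$, and we put $\bg(\RP):=\br$ and $\bff(\RP):=\br+\bh(s(x))$. The pair is \emph{$\EPS$-bounded} if $\bff(x)\erd\bff(\RP)$.

The \emph{child} of $\RP$ along an edge $e$ leaving $s(\RP)$ has apex $\br+\bc(e)$, and its representative is $x$ followed by $e$. As in \apexAlg, a \emph{merge} combines two pairs at the same state. It takes the minimum of their apexes and either of their representatives. The procedure $\mathsf{insert}(\RP,\mathit{list})$ either adds $\RP$ to the list or replaces one member by its merge with $\RP$. It does the latter only if the merge is $\EPS$-bounded.

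\begin{algorithm}[t]
$\open\gets\{\langle\mathbf{0},[\sstart]\rangle\}$;\quad $\sols\gets\emptyset$\;
\While{$\open\neq\emptyset$}{
  extract a pair $\RP$ from \open\;
  \lIf{$\mathsf{is\_dominated}(\RP)$}{\textbf{continue}}\label{line:extracted}
  record $\RP$ as \emph{expanded}\;\label{line:expand}
  \eIf{$s(\RP)=\sgoal$}{
    $\mathsf{insert}(\RP,\sols)$\;
  }{
    \For{each child $\RP'$ of $\RP$}{
      \lIf{\textbf{not} $\mathsf{is\_dominated}(\RP')$}{$\mathsf{insert}(\RP',\open)$}\label{line:child}
    }
  }
}
\Return the representatives of the pairs in \sols\;
\caption{\rapexAlg~\cite{msw}}\label{alg}
\end{algorithm}

Alg.~\ref{alg} shows the main loop. The initial pair and the children created in the loop are the \emph{generated} pairs. The test $\mathsf{is\_dominated}(\RP)$, for $\RP=\langle\br,x\rangle$, runs the following checks in either order and prunes $\RP$ at the first success.
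\begin{itemize}
\item The \emph{solution check} succeeds if some $\langle\br',x'\rangle\in\sols$ has $\bc(x')\erd\bff(\RP)$. One such member is then replaced by $\langle\min\{\br,\br'\},x'\rangle$.
\item The \emph{local check} succeeds if some expanded pair $\RP'$ at $s(\RP)$ has $\bff(\RP')\rd\bg(\RP)$.
\end{itemize}
We place no restriction on the order in which the baseline extracts pairs.

\subsection{Dimensionality Reduction}\label{ssec:dr}
In this variant, pairs are extracted in lexicographic order of $\bff$, with a rule $r_1$ of maximal priority first. Each state $s$ has two closed sets $\Geq(s)$ and $\Glt(s)$, and Line~\ref{line:expand} adds $\RP$ to $\Geq(s(\RP))$.

Just before an extracted pair $\RP$ at $s$ is checked on Line~\ref{line:extracted}, a \emph{transfer} takes place if some member of $\Geq(s)$ has a smaller $f_1$-value than $\RP$. The transfer may delete members of $\Glt(s)$, in a way that will not matter, and then moves all of $\Geq(s)$ into $\Glt(s)$.

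Let $Tr(\cdot)$ drop the component $r_1$, and let $\alpha(\cdot)$ drop $r_1$ and all rules below it. Shortened vectors are compared under the rulebook restricted to the remaining rules. The local check now succeeds on a pair $\RP$ at $s$ if
\begin{align*}
Tr(\bff(\RP'))&\rd Tr(\bff(\RP)) &&\text{for some }\RP'\in\Geq(s),\text{ or}\\
\alpha(\bff(\RP'))&\rd\alpha(\bff(\RP)) &&\text{for some }\RP'\in\Glt(s).
\end{align*}

Tying the transfer to extraction agrees with the explanation in~\cite[Sect.~4.2]{msw}. The pseudocode there (Alg.~5) places the transfer inside the dominance test, so that the children on Line~\ref{line:child} trigger it as well. No proof can cover that reading, as the next example shows.

\begin{example}\label{ex:transfer}
Take three rules whose only priorities are $r_1>r_2$ and $r_1>r_3$, so that $\alpha(\cdot)$ drops every component. Let $\bh=\mathbf{0}$ and let $\EPS$ be arbitrary. The start is $s$, the goal is $t$, and the edges are
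\begin{gather*}
s\to t:[0,0,1],\qquad s\to a:[0,1,0],\qquad a\to t:[1,0,0],\\
a\to b:[0,0,0],\qquad b\to t:[0,0,0].
\end{gather*}
After $s$, the search expands the pair at $t$ with apex $[0,0,1]$, and then the pair at $a$. The child of the latter at $t$ has $f_1=1$. If this child triggers a transfer, then $\Glt(t)$ becomes nonempty, and every later pair at $t$ is pruned. Only the solution of cost $[0,0,1]$ is returned. It does not $\EPS$-rule-dominate the solution $[s,a,b,t]$, whose cost is $[0,1,0]$.
\end{example}

\section{Theoretical Analysis}
We prove that \rapexAlg solves Problem~\ref{prob} whenever it terminates. Let
\[
D:=\operatorname{diag}(1+\varepsilon_1,\ldots,1+\varepsilon_N).
\]
Definition~\ref{def:erd} is Definition~\ref{def:rd} with $D\bv$ in place of $\bv$. That is,
\begin{equation}\label{eq:scale}
\bu\erd\bv\quad\Longleftrightarrow\quad\bu\rd D\bv .
\end{equation}
We therefore work with the exact relation alone. The first lemma lists its properties, which we use afterwards without comment.

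\begin{lemma}\label{lem:order}
The relation $\rd$ is transitive and is implied by $\preceq$. It is preserved when the same vector is added to both sides, and when both sides are multiplied by $D$.
\end{lemma}
\begin{proof}
If $\bu\preceq\bv$, there is nothing to compensate. The two operations do not change the signs of the components of $\bv-\bu$, and these signs determine whether $\bu\rd\bv$.

Now let $\bu\rd\bv\rd\bw$ and $u_j>w_j$. Among $r_j$ and the rules above it, choose a maximal $r_i$ at which the three vectors do not all agree. They agree above $r_i$, so nothing can compensate $i$, and hence $u_i\le v_i\le w_i$. These values are not all equal, so $u_i<w_i$. Thus $i\ne j$, and $i$ compensates $j$.\qed
\end{proof}

The one-sided transitivity of~\cite[Lemma~5]{msw} is now just the chain $\bu\rd D\bv\rd D\bw$. We next record two routine facts about the search.

\begin{lemma}\label{lem:bounded}
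Every generated pair and every pair in \open is $\EPS$-bounded.
\end{lemma}
\begin{proof}
The initial pair is $\EPS$-bounded because $\bh(\sstart)\preceq D\bh(\sstart)$, and $\mathsf{insert}$ accepts only $\EPS$-bounded merges. Passing from an $\EPS$-bounded pair $\RP=\langle\br,x\rangle$ to its child along $e=(s,s')$ adds $\bm{\delta}=\bc(e)+\bh(s')-\bh(s)\succeq\mathbf{0}$ to both $\bff(x)$ and $\bff(\RP)$, and
\[
\bff(x)+\bm{\delta}\;\rd\;D\bff(\RP)+\bm{\delta}\;\preceq\;D(\bff(\RP)+\bm{\delta}).
\]
So the child is $\EPS$-bounded too.\qed
\end{proof}

Call a local check \emph{sound} if it prunes a pair $\RP$ only when some expanded pair $\RP'$ at the same state has $\bg(\RP')\rd\bg(\RP)$. The next lemma plays the role of Lemmas~1--3 of~\cite{msw}. It is the only place where the two variants are distinguished.

\begin{lemma}\label{lem:sound}
The local check of the baseline and that of Sect.~\ref{ssec:dr} are sound.
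\end{lemma}
\begin{proof}
For the baseline, $\bg(\RP')\preceq\bff(\RP')\rd\bg(\RP)$.

With dimensionality reduction, each extraction takes a least $f_1$-value, a child has at least the $f_1$-value of its parent, and a merge inherits one of two $f_1$-values. So no checked pair has a smaller $f_1$-value than a pair extracted earlier. By the transfer rule, the members of $\Geq(s)$ therefore share one $f_1$-value, and each member of $\Glt(s)$ has a smaller $f_1$-value than the extracted pair that moved it. Hence, if $\RP'$ prunes $\RP$, then $\bu=\bff(\RP')$ and $\bv=\bff(\RP)$ satisfy $u_1\le v_1$, strictly if $\RP'\in\Glt(s)$.

Suppose $u_j>v_j$, so that $j\ne1$. If $r_j$ was among the compared rules, the comparison compensates $j$. Otherwise $\RP'\in\Glt(s)$ and $r_1>r_j$, so the index $1$ compensates $j$. Thus $\bu\rd\bv$, and we subtract $\bh(s)$ from both sides.\qed
\end{proof}

We can now prove the main theorem of~\cite{msw}.

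\begin{theorem}\label{thm}
Let the costs be additive and non-negative, and let $\bh$ be consistent. Run Alg.~\ref{alg} with a sound local check; this includes the baseline with any extraction order and the variant of Sect.~\ref{ssec:dr}. Upon termination, for every solution $y$ there is a pair $\langle\br,x\rangle\in\sols$ with $x\erd y$.
\end{theorem}
\begin{proof}
Fix $y=[s_0,\ldots,s_L]$ and let $y_l=[s_0,\ldots,s_l]$. Call a pair $\langle\br,x\rangle$ at $\sgoal$ a \emph{certificate} if
\[
\br\rd\bc(y)\qquad\text{and}\qquad\bc(x)\rd D\bc(y).
\]
For an $\EPS$-bounded pair at $\sgoal$, the first condition suffices, since then $\bc(x)\rd D\br\rd D\bc(y)$. When a member of \sols is replaced, no component of its apex increases, and the new pair either keeps the representative or is $\EPS$-bounded. So a certificate is only ever replaced by a certificate. By~\eqref{eq:scale}, it is enough to show that \sols contains one at some time. Suppose that it never does.

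Say that a pair $\RP=\langle\br,x\rangle$ \emph{follows $y$ to $l$} if $s(\RP)=s_l$ and $\br\rd\bc(y_l)$. In that case
\begin{equation}\label{eq:follow}
\br\preceq\bff(\RP)\rd\bff(y_l)\preceq\bc(y).
\end{equation}
Such a pair is never pruned by the solution check. Indeed, the updated member $\langle\min\{\br,\br'\},x'\rangle$ would be a certificate, by~\eqref{eq:follow} and $\bc(x')\rd D\bff(\RP)\rd D\bc(y)$. Nor is such a pair expanded at $\sgoal$. In that event $\mathsf{insert}$ would put into \sols an $\EPS$-bounded pair (Lemma~\ref{lem:bounded}) with apex $\preceq\br$, which is again a certificate.

The initial pair follows $y$ to $0$. Choose a generated pair that follows $y$ to the largest possible $l$. Merging preserves this property, and \open ends empty. So this pair, possibly after merges, is eventually expanded or pruned by the local check. In the second case, soundness supplies an expanded pair that follows $y$ to $l$, so there is one in both cases. Its state is not $\sgoal$. Hence $l<L$, and its child along $(s_l,s_{l+1})$ is generated. This child follows $y$ to $l+1$, contradicting the choice of $l$.\qed
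\end{proof}

The proof is unchanged if the solution check stores $\min\{\bff(\RP),\br'\}$, as it does in the proof of~\cite[Lemma~6]{msw}, because~\eqref{eq:follow} bounds $\bff(\RP)$ as well as~$\br$.

The proofs of Lemma~6 and Theorem~1 in~\cite{msw} use the assertion that the members of \sols remain $\EPS$-bounded. Our last example shows that certificates are needed in its place, under either update.

\begin{example}\label{ex:bounded}
Take two rules $r_1>r_2$, $\bh=\mathbf{0}$, and any $\EPS$. The start is $s$, the goal is $t$, and the edges are $s\to t:[0,1]$, $s\to a:[1,0]$ and $a\to t:[0,0]$. Best-first search first stores the solution $x'=[s,t]$ with apex $[0,1]$. It then prunes the pair at $a$, because $[0,1]\rd D[1,0]$, and the stored pair becomes $\langle[0,0],x'\rangle$. This pair is not $\EPS$-bounded, since $[0,1]\rd D[0,0]$ is false. It is nevertheless a certificate for both solutions of the instance.
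\end{example}

\section{Conclusions}
For additive non-negative costs and a consistent heuristic, the guarantee of \rapexAlg upon termination follows from the elementary properties of one exact order and a furthest-point argument. The extraction order and the organization of the closed sets enter only through the soundness of the local check. A new pruning structure can therefore be justified by verifying that one condition. For dimensionality reduction it holds when transfers are made on extraction only, and Example~\ref{ex:transfer} shows that they cannot also be made when children are generated.

\end{document}
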